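# Polynomial Constraints That Are Convex after Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint is convex after branching if its feasible region is a union of finitely many convex sets. Mahajan and Munson determined the quadratic constraints with this property. We study a single polynomial inequality of higher degree in any number of unrestricted real variables. If the polynomial is irreducible over the reals and has odd degree $d$, we prove that the property forces it to depend on at most $(d-1)^2+1$ linear forms. For fixed odd $d$, these irreducible constraints can therefore be recognized in polynomial time, and the number of convex sets they need is bounded independently of the dimension. We also list all cubic constraints with the property, and all multilinear ones of degree at least three. Both lists admit second-order cone formulations. Recognition is NP-hard in every even degree from four on, and for reducible polynomials in every odd degree from five on.

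## 1 Introduction

We are concerned with optimization problems

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad p(x)\ge 0,\tag{P}$$

where $f$ and $X\subseteq\mathbb R^n$ are convex and $p$ is a real polynomial of degree $d$. Let $F=\{x\in\mathbb R^n\mid p(x)\ge0\}$. If $F$ is a union of finitely many convex sets, then (P) splits into one convex problem for each set. In this case we say that $p$ is *convex after branching*.

Mahajan and Munson [2010] proposed that global solvers should detect such constraints. They found necessary and sufficient conditions for $d=2$. In higher degree they gave sufficient conditions, which cover in particular

$$\ell_1(x)\cdots\ell_d(x)\ge t,\qquad \ell_i\text{ affine},\quad t\ge0.\tag{1}$$

Their necessity proofs exhibit many feasible points whose pairwise midpoints are infeasible. Lubin et al. [2022] showed that this obstruction also excludes mixed-integer convex formulations, and Xu et al. [2026] showed that compact sets with such formulations are finite unions of convex sets. These results do not say which polynomials of degree above two qualify.

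The closest work in higher degree is that of Ahmadi et al. [2013]. They proved that convexity of polynomials is NP-hard to decide in each even degree from four on, whereas a quasiconvex polynomial of odd degree depends on a single linear form. Quasiconvexity requires every sublevel set to be convex. Our hypothesis concerns one level and allows any finite number of pieces.

Three examples show what this freedom permits. The region $x_1x_2x_3\ge1$ has four convex components. The region

$$x_2^2\ge x_1^3\tag{2}$$

has a connected, nonconvex interior, but the disjunction $x_2\le0\vee x_2\ge0$ splits it into two convex sets. The region

$$\tfrac14-\sum_{i=1}^n(x_i^2-1)^2\ge0\tag{3}$$

has $2^n$ convex components.

Our main result, Theorem 4.1, excludes anything like (3) for irreducible polynomials of odd degree. If such a polynomial is convex after branching, then it depends on at most $(d-1)^2+1$ linear forms, however large $n$ is. If its real zero set is also nonsingular, the bound improves to $d$, and only (1) attains it. "Irreducible" means irreducible over $\mathbb R$ unless we say otherwise.

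In Section 2 we show that, for any square-free $p$ that is convex after branching, $d(d-1)/2$ hyperplanes suffice to cut the interior of $F$ into convex components. In Section 3 we prove that (1) is the only multilinear example of degree at least three. Section 4 contains the main theorem and the list of cubics. In Section 5 we deduce the complexity of recognition for each fixed degree $d\ge3$:

| Degree | Irreducible $p$ | Arbitrary $p$ |
|---|---|---|
| $d=3$ | polynomial time | polynomial time |
| even $d\ge4$ | NP-hard | NP-hard |
| odd $d\ge5$ | polynomial time | NP-hard |

## 2 Polynomial Constraints

Let $V=\{x\in\mathbb R^n\mid p(x)=0\}$, and let $G$ be the interior of $F$. The complement of $G$ is the closure of $\{p<0\}$. When $p$ is convex after branching, we fix closed convex sets $C_1,\dots,C_m$ whose union is the closed set $F$. The property survives substitution of affine functions for the variables, and hence restriction to affine subspaces. We use standard facts about semialgebraic sets from Bochnak et al. [1998].

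### 2.1 Necessary Conditions

The first condition is a differential version of the argument of Mahajan and Munson.

**Lemma 2.1.** *Let $p$ be convex after branching, and let $z\in V$ with $\nabla p(z)\ne0$.*

*(i) Every convex subset of $F$ containing $z$ lies in $\{x\mid\nabla p(z)^T(x-z)\ge0\}$.*

*(ii) If $\nabla p(z)^Tv=0$, then $v^T\nabla^2p(z)v\le0$.*

*Proof.* For (i), differentiate $p$ along a feasible segment starting at $z$.

If (ii) fails, take a smooth curve $x(s)$ in $V$ with $x(0)=z$ and $x'(0)=v$. Differentiating $p(x(s))=0$ twice gives $\nabla p(z)^Tx''(0)<0$. By Taylor's formula,

$$\nabla p(x(s))^T\big(x(s')-x(s)\big)<0$$

for all distinct small $s,s'$. By (i), no two of these infinitely many points lie in the same $C_i$, a contradiction. □

We often use (ii) in a plane. If an arc of regular zeros is a graph $w=\phi(u)$ and $p>0$ just above it, then $\phi$ is convex.

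Example (2) shows that singular points also matter. For the rest of this section, let $p$ be square-free and $n\ge2$. The complex solutions of $p=0$, $\nabla p=0$ then form a set of dimension at most $n-2$. Partition the set $\Sigma$ of real solutions into finitely many connected, analytic, semialgebraic manifolds, called *strata*.

An *edge* is the complex Zariski closure of a stratum of dimension $n-2$. It is an irreducible component of the complex singular set. All hyperplanes below are real, and a hyperplane *contains* an edge if its equation vanishes there. By analyticity, this holds as soon as the hyperplane contains a nonempty open part of the stratum.

A general complex plane meets different edges in different singular points of a reduced curve of degree $d$. By Bertini's theorem, that curve is irreducible if $p$ is irreducible over $\mathbb C$. The classical bounds on singular points of plane curves [Fulton, 1969] give

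$$\#\text{edges}\le\frac{d(d-1)}2,\qquad \#\text{edges}\le\frac{(d-1)(d-2)}2\ \text{ if $p$ is irreducible over }\mathbb C.\tag{4}$$

Suppose that $p$ is convex after branching. Call a point $z$ of a stratum $E$ *ordinary* if every $C_i$ containing $z$ contains a neighborhood of $z$ in $E$. The other points lie in the relative boundaries of the closed sets $C_i\cap E$, so they are nowhere dense in $E$.

Call a two-dimensional plane *generic* if it is transversal to $V\setminus\Sigma$ and to all strata, and meets $\Sigma$ only in ordinary points. Such a plane meets $\Sigma$ in finitely many points, all in strata of dimension $n-2$. At its other points of $V$, the restriction of $p$ has nonzero gradient.

The generic translates of any plane are dense among its translates. To see this, project along the plane onto $\mathbb R^{n-2}$. The critical values of this projection on the strata and on $V\setminus\Sigma$ are nowhere dense, by the semialgebraic Sard theorem. At a noncritical point of a stratum the projection is a local homeomorphism. Hence the nonordinary points have meager image, and Baire's theorem applies.

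Near any of its nonisolated points, a real algebraic curve consists of finitely many branches, each parametrized by a convergent power series [Milnor, 1968, Lemma 3.3]. Each branch gives two *half-branches* leaving the point. Their tangent directions are either equal or opposite.

**Lemma 2.2.** *Let $p$ be square-free and convex after branching. Let $\Pi$ be a generic plane, and let $N$ be the closure of $\{x\in\Pi\mid p(x)<0\}$. Let $z\in N$, and let $\Lambda\subset\Pi$ be a line through $z$. Suppose that, near $z$, the set $N$ lies in one closed half-plane bounded by $\Lambda$ and contains no segment of $\Lambda$.*

*Then two half-branches of $V\cap\Pi$ at $z$ have the same tangent direction. Moreover, $z$ lies on an edge, and some hyperplane contains this edge but not $\Lambda$.*

*Proof.* Choose coordinates $(u,w)$ in $\Pi$ with $z=0$, $\Lambda=\{w=0\}$, and $N\subseteq\{w\le0\}$ near $z$. Since $p$ takes both signs in every punctured disk about $z$, there are half-branches at $z$. They lie in $N$, because $p$ changes sign across them.

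No half-branch is tangent to $\Lambda$. Otherwise the uppermost one with that tangent direction is a graph $w=\phi(u)\le0$ with $p>0$ just above it. Then $\phi$ is convex and $\phi(0)=\phi'(0)=0$. Thus $\phi=0$, and $N$ contains a segment of $\Lambda$.

All tangent directions therefore point into $\{w<0\}$, and no two are opposite. Hence some direction $s$ is shared by at least two half-branches. Take two adjacent ones, $\Gamma_1$ and $\Gamma_2$, and write them as graphs $\phi_1<\phi_2$ over their tangent ray. If $p$ were positive between them, then $\phi_1$ would be convex and $\phi_2$ concave, giving $\phi_1\ge0\ge\phi_2$. So $p<0$ between them.

The plane curve is singular at $z$. Thus $z$ is an ordinary point of a stratum $E$ of dimension $n-2$. Let $T_zE$ be its tangent space and put

$$T=z+T_zE+\mathbb Rs.$$

By transversality, $T$ is a hyperplane and $T\cap\Pi=z+\mathbb Rs\ne\Lambda$.

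For $j=1,2$, choose points of $\Gamma_j$ tending to $z$, all in one set $C_{i_j}$, along which $\nabla p/\|\nabla p\|$ converges to some $\nu_j$. Then $z\in C_{i_j}$, and Lemma 2.1(i) gives

$$C_{i_j}\subseteq\{x\mid \nu_j^T(x-z)\ge0\}.\tag{5}$$

Since $C_{i_j}$ contains a neighborhood of $z$ in $E$, the vector $\nu_j$ is orthogonal to $T_zE$. It is also orthogonal to $s$, because the tangents of $\Gamma_j$ tend to $s$. So $\nu_1$ and $\nu_2$ are unit normals of $T$.

On each $\Gamma_j$, the polynomial increases away from the region between the two curves. Hence $\nu_2=-\nu_1$. By (5), a neighborhood of $z$ in $E$ lies in $C_{i_1}\cap C_{i_2}\subseteq T$, so $T$ contains the edge. □

**Lemma 2.3.** *Let $p$ be square-free and convex after branching. Let $\Delta$ be a triangle in a generic plane, with vertices $a,b,c$ and with $[a,c]\cup[c,b]\subset G$. If $p$ is negative somewhere on $\Delta$, then some $z\in\Delta$ satisfies the hypotheses of Lemma 2.2.*

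*Proof.* Use coordinates $(u,w)$ with $a=(-1,0)$, $b=(1,0)$ and $c=(0,1)$. The compact set $N\cap\Delta$ misses the two sides through $c$ and contains a point with $w=w_0>0$. Let $z$ maximize $w+\tfrac12w_0u^2$ on this set.

The maximum is at least $w_0$, so $z\notin[a,b]$, and $z$ is interior to $\Delta$. Near $z$, the set $N$ therefore lies on the convex side of a parabola through $z$. Take $\Lambda$ to be the tangent to this parabola. □

### 2.2 Construction

Cutting through the reflex edges is a standard way to decompose a polyhedron [Chazelle, 1984]. Passing from local to global convexity goes back to Tietze and Nakajima [see Valentine, 1964]. Lemma 2.2 lets us apply these ideas to curved boundaries, with a number of cuts independent of $n$.

**Theorem 2.1.** *Let $p$ be square-free and convex after branching. For each edge contained in a hyperplane, choose one such hyperplane. Let $H$ be the union of these at most $d(d-1)/2$ hyperplanes. Then every connected component of $G\setminus H$ is convex.*

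*Proof.* Any two points of a component are joined by a polygonal path. It is thus enough to show that

$$[a,c]\cup[c,b]\subset G\setminus H\quad\Longrightarrow\quad[a,b]\subset G\setminus H.\tag{6}$$

We may assume that $a,b,c$ span a triangle $\Delta$. Its vertices lie strictly on the same side of each chosen hyperplane, so $\Delta$ misses $H$.

Suppose $\Delta\not\subset G$. After a small translation, $\Delta$ contains a point with $p<0$. After another, it also lies in a generic plane. Small translations preserve the hypothesis of (6). Lemmas 2.3 and 2.2 now give a point of $\Delta$ on an edge contained in a hyperplane. That point belongs to $H$, a contradiction. □

**Corollary 2.1.** *A square-free polynomial $p$ is convex after branching if and only if the following conditions hold.*

*(C1) Some union $H$ of at most $d(d-1)/2$ hyperplanes satisfies (6) for all $a,b,c$.*

*(C2) The set $Z=F\setminus\overline G$ coincides with an affine subspace near each point of a dense subset of $Z$.*

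*Proof.* Theorem 2.1 shows that (C1) is necessary. For (C2), note that $Z\subseteq V$ and that $Z$ is open in $F$. If $C_i$ meets $Z$, then $p$ vanishes on a relatively open part of $C_i$, and so on its affine hull. Hence $Z=A\setminus\overline G$, where $A$ is the union of these affine hulls. This gives (C2).

Conversely, (C1) makes $\overline G$ the union of the closures of the finitely many convex components of $G\setminus H$. The points near which $Z$ is an affine subspace form a semialgebraic set, and the subspace is constant on each of its finitely many components. The polynomial vanishes on these subspaces, so they lie in $F$. By (C2) they cover $Z$. □

## 3 Multilinear Constraints

A polynomial is *multilinear* if it has degree at most one in each variable. The factors of such a polynomial are multilinear and have no variables in common.

Constraint (1) is a union of at most $2^{d-1}$ convex sets, one for each choice of signs of the $\ell_i$ with positive product. Each set is described by a lower bound on a geometric mean and is second-order cone representable [Alizadeh and Goldfarb, 2003; Mahajan and Munson, 2010]. We prove a converse.

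**Theorem 3.1.** *A multilinear polynomial $p$ of degree $d\ge3$ is convex after branching if and only if $p=\ell_1\cdots\ell_d-t$ with affine $\ell_i$ and $t\ge0$.*

*Proof.* Only necessity remains. We use the following observation:

$$\text{if $auw+\sigma$ is convex after branching and $a\neq0$, then $\sigma\le0$.}\tag{7}$$

Indeed, if $\sigma>0$, the tangent vector $(u,-w)$ at a zero has Hessian value $2\sigma$, contrary to Lemma 2.1.

Choose three variables $x_1,x_2,x_3$ that occur in a common monomial, and write

$$p=Ax_1x_2x_3+B_1x_2x_3+B_2x_1x_3+B_3x_1x_2+\sum_{i=1}^3D_ix_i+D_0.$$

The coefficients are multilinear in the other variables, and $A\not\equiv0$. Fix the other variables so that $A\ne0$, and put $y_i=x_i+B_i/A$. Then

$$p=Ay_1y_2y_3+\alpha_1y_1+\alpha_2y_2+\alpha_3y_3+\delta.$$

For fixed $y_3\neq0$, translate $y_1,y_2$ and apply (7). This gives

$$\alpha_3y_3+\delta-\frac{\alpha_1\alpha_2}{Ay_3}\le0.$$

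Letting $y_3\to\pm\infty$ shows that $\alpha_3=0$. By symmetry $\alpha_1=\alpha_2=0$, and then $\delta\le0$. In terms of the coefficients,

$$AD_i=B_jB_k\quad(\{i,j,k\}=\{1,2,3\}),\qquad \delta=D_0-\frac{B_1B_2B_3}{A^2}=D_0-\frac{B_1D_1}{A}\le0.\tag{8}$$

We claim that the rational function $\delta$ is constant. Let $s$ be one of its variables, and fix the rest so that $A$ is not identically zero in $s$.

(i) If $A$ depends on $s$, the last expression in (8) is an affine function of $s$ plus a constant multiple of $1/A$. Such a function is bounded above only if it is constant.

(ii) If $A$ does not depend on $s$, then every product $B_jB_k$ has degree at most one in $s$. The same is then true of $B_1B_2B_3$. So $\delta$ is affine in $s$ and bounded above, hence constant.

Thus $\delta=-t$ for a constant $t\ge0$. The polynomial $p+t=Ay_1y_2y_3$ factors over the field of rational functions in the other variables. By Gauss's lemma it is reducible.

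Suppose that $p+t=gh$, where $g$ is irreducible of degree at least two. Then $h$ is nonconstant and multilinear, so it takes every real value. Choose variables $u,w$ with

$$g=auw+bu+cw+e,\qquad a\not\equiv0.$$

By (7), we have $h\,(e-bc/a)-t\le0$ whenever $ah\ne0$. Since $h$ and $g$ share no variables, this forces $ae=bc$. Hence $ag=(au+c)(aw+b)$, and $g$ divides one of the two factors on the right. This is impossible, because each factor is nonzero and omits a variable of $g$. All irreducible factors of $p+t$ are therefore affine. □

## 4 Odd-Degree Constraints

The *leading form* of a polynomial is its homogeneous part of highest degree. We write $p_d$ for the leading form of $p$. A polynomial *depends on $k$ linear forms* if it can be written as a polynomial in them. The least such $k$ is the codimension of $\{v\mid\partial_vp\equiv0\}$.

### 4.1 Number of Variables

We first examine the convex components at infinity. The recession cone of a nonempty open convex set $\Omega$ is the closed convex cone $K$ of directions of rays in $\Omega$. If $r$ is interior to $K$, then every ray in $\mathbb R^n$ with direction $r$ eventually lies in $\Omega$.

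**Lemma 4.1.** *Suppose a nonzero polynomial $q$ vanishes on the boundary of a nonempty open convex set $\Omega$. Then its leading form vanishes at every nonzero boundary point of the recession cone $K$.*

*Proof.* Suppose the leading form is nonzero at $v\in K\setminus\{0\}$. For small $\varepsilon$ and large $s_0$, the connected set

$$\{sv'\mid s>s_0,\ \|v'-v\|<\varepsilon\}$$

contains no zero of $q$. It meets $\Omega$ and misses its boundary, so it lies in $\Omega$. Hence $v$ is interior to $K$. □

**Lemma 4.2.** *Let $d$ be odd. Let $H$ be a finite, possibly empty, union of hyperplanes such that all components of $G\setminus H$ are convex. Then some component $\Omega$ has a full-dimensional polyhedral recession cone $K$, and $p_d\ge0$ on $K$. Each facet of $K$ is parallel to a hyperplane of $H$ or lies in the kernel of a real linear factor of $p_d$.*

*Proof.* Let $K_1,\dots,K_k$ be the full-dimensional recession cones of components. We have $p_d\ge0$ on each of them.

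Suppose $p_d(v)>0$ and $v$ is parallel to no hyperplane of $H$. Then a ray with direction $v$ eventually stays in one component, so $v$ is a recession direction of that component. Since $p_d(-v)=-p_d(v)$, the closed cones $\pm K_1,\dots,\pm K_k$ cover a dense set. They therefore cover $\mathbb R^n$.

These cones have disjoint interiors. A direction interior to both $K_i$ and $K_j$ would give a point common to two components. An open set in $K_i\cap(-K_j)$ would force $p_d\equiv0$.

Separate $K=K_1$ from each of the other cones by a closed half-space containing $K$. An interior point of the intersection of these half-spaces lies in no other cone, so it lies in $K$. Thus $K$ equals the intersection and is polyhedral.

Finally, apply Lemma 4.1 to the product of $p$ and the equations of the hyperplanes. Its leading form vanishes on each facet of $K$, and is therefore divisible by the linear form defining that facet. □

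**Theorem 4.1.** *Let $p$ be irreducible over $\mathbb R$, of odd degree $d\ge3$, and convex after branching.*

*(i) The polynomial $p$ depends on at most $(d-1)^2+1$ linear forms.*

*(ii) Suppose every component of $G$ is convex, as happens when $\nabla p$ has no zero on $V$. Then $p$ is a polynomial in the real linear factors of $p_d$, so it depends on at most $d$ linear forms.*

*(iii) If $d$ forms are needed in (ii), then $p=\ell_1\cdots\ell_d-t$ with affine $\ell_i$ and $t>0$.*

*Proof.* Two coprime polynomials have a common zero set of dimension at most $n-2$. Since $p$ is irreducible and $\partial_vp$ has lower degree, it follows that

$$\text{if lines parallel to $v$ in $V$ fill a set of dimension $n-1$, then }\partial_vp\equiv0.\tag{9}$$

(i) Let $L$ be the space of vectors that lie in the kernel of every real linear factor of $p_d$ and are parallel to every hyperplane containing an edge.

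A real irreducible polynomial that factors over $\mathbb C$ is, up to sign, a product of two conjugate factors, and so has even degree. Hence the second bound in (4) applies. The normals of the hyperplanes containing one edge span a space of dimension at most two. Therefore

$$\operatorname{codim}L\le d+(d-1)(d-2)=(d-1)^2+1.$$

We show that $\partial_vp\equiv0$ for every nonzero $v\in L$.

Take $H$ from Theorem 2.1, and take $\Omega$ and $K$ from Lemma 4.2. Every facet of $K$ is parallel to $v$, so $\pm v\in K$ and $p_d(v)=0$. Choose $r$ interior to $K$ with $p_d(r)>0$. Consider any generic plane of the form

$$\Pi=\{x_0+uv+wr\mid u,w\in\mathbb R\},$$

and let $N$ be the closure of its subset $\{p<0\}$.

For large $w$, the whole line at height $w$ lies in $\Omega$. For each fixed $u$, we have $p\to-\infty$ as $w\to-\infty$. Consequently

$$\phi(u)=\max\{w\mid(u,w)\in N\}$$

is a finite semialgebraic function with finite supremum $w^*$. Let $\Lambda$ be the line $w=w^*$.

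The line $\Lambda$ meets $N$. Otherwise $\phi<w^*$ everywhere. Since $N$ is closed and $\phi$ is semialgebraic, $\phi$ would tend to $w^*$ at one end of the real line. Near that end, its graph is a smooth arc of regular zeros with $p>0$ just above it, so $\phi$ is convex there. A convex function cannot approach a finite limit at infinity strictly from below.

Now take $z\in N\cap\Lambda$. If $N$ contained no segment of $\Lambda$, Lemma 2.2 would give a hyperplane through $z$ that contains an edge and is not parallel to $v$. This contradicts $v\in L$. So $N$ contains a segment of $\Lambda$. On this segment $p\le0$, while $p\ge0$ by continuity from above. Hence $p$ vanishes on $\Lambda$.

Thus a dense set of translates of $\Pi$ each contain a line of $V$ parallel to $v$. Project the algebraic set $\{x\mid x+\mathbb Rv\subseteq V\}$ along $\Pi$. Its image is dense in $\mathbb R^{n-2}$, and its nonempty fibers have dimension at least one. The set therefore has dimension $n-1$, and (9) applies.

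(ii) If $\nabla p$ has no zero on $V$, there are no edges, and Theorem 2.1 shows that the components of $G$ are convex. Whenever they are convex, Lemma 4.2 applies with $H=\emptyset$.

Let $v$ lie in the kernel of every real linear factor of $p_d$. Then $\pm v\in K$, so the boundary of $\Omega$ is a union of lines parallel to $v$. This boundary lies in $V$. It has dimension $n-1$, because $\Omega\ne\mathbb R^n$. Now use (9).

(iii) Change coordinates and discard unused variables, so that $n=d$ and $p_d=x_1\cdots x_d$. The facets of $K$ lie in coordinate hyperplanes and $p_d\ge0$ on $K$. Thus $K$ is an orthant.

Fix $a\in\Omega$ with $p(a)\ne0$. For $I\subseteq\{1,\dots,d\}$, let $p_I$ be the restriction of $p$ to the coordinate slice $a+\mathbb R^I$. The corresponding slice of $\Omega$ has an orthant of $\mathbb R^I$ as its recession cone. If $|I|\ge2$, Lemma 4.1 shows that each $x_i$ with $i\in I$ divides the leading form of $p_I$. Hence

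$$\deg p_{I\setminus\{i\}}\le\deg p_I-1.$$

Starting from the full index set, we get $\deg p_I\le|I|$ for every nonempty $I$.

In particular, $p$ is affine on every coordinate line through $a$. These points $a$ form a nonempty open set, so $p$ is multilinear. Theorem 3.1 gives the stated form, and irreducibility gives $t>0$. □

### 4.2 Cubic Constraints

In degree three we can drop irreducibility and list all cases. Below, $\ell$ and the $\ell_i$ denote affine functions.

(K1) $p=\ell_1\ell_2\ell_3-t$, where $t\ge0$.

(K2) $p=\ell q$, where $q$ is a concave quadratic and $q\le0$ on $\{\ell\le0\}$.

(K3) $p=\ell_2^2(1-\beta\ell_1)-\ell_1^3$, where $\beta\ge0$.

**Theorem 4.2.** *A polynomial of degree three is convex after branching if and only if it has one of the forms (K1)–(K3). In that case $F$ is a union of at most four second-order cone representable sets.*

*Proof.* Form (K1) is constraint (1) and gives at most four sets. In (K2) we have $F=\{\ell\le0\}\cup\{q\ge0\}$. In (K3), $F$ is the union of the two sets

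$$\Big\{x\ \Big|\ \pm\ell_2\ge0,\quad 1-\beta\ell_1\ge0,\quad \ell_1\le\big(\ell_2^2(1-\beta\ell_1)\big)^{1/3}\Big\}.$$

Each bounds an affine function by a geometric mean of three nonnegative affine functions. All these sets are second-order cone representable.

For necessity, we distinguish three cases.

*Case 1: $p$ is reducible.* Unless (K1) holds with $t=0$, we have $p=\ell q$ with $q$ an irreducible quadratic. We may negate both factors. If $q$ does not change sign, we can thus assume $q\le0$, and (K2) holds.

Otherwise the homogenization of $q$ has $n_+\ge1$ positive and $n_-\ge1$ negative eigenvalues. Irreducibility gives $n_++n_-\ge3$, so we can assume $n_-\ge2$. At every regular zero of $q$, its Hessian on the tangent hyperplane has $n_--1\ge1$ negative eigenvalues. By Lemma 2.1, no such zero has $\ell<0$. The singular zeros have codimension at least two, so $q$ does not change sign on $\{\ell<0\}$.

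The quadratic part of $q$ has a negative eigenvalue, since $n_-\ge2$. For every $v$, the half-space $\{\ell<0\}$ contains a ray with direction $v$ or $-v$. It follows first that $q\le0$ on this half-space, and then that its quadratic part has no positive eigenvalue. This is (K2).

*Case 2: $p$ is irreducible and some component of $G$ is not convex.* As in the proof of Theorem 2.1, there is a triangle with two sides in $G$ on which $p$ is somewhere negative. By Lemmas 2.3 and 2.2, each small generic translate of it contains a point of an edge where two half-branches have the same tangent direction.

An irreducible plane cubic has at most one singular point. Hence there is exactly one edge, and it has degree one. Choose affine coordinates $(u,w,y)$, with $y\in\mathbb R^{n-2}$, in which the edge is $u=w=0$. Then

$$p=Q_y(u,w)+R(u,w),$$

where $R$ is a cubic form and $Q_y$ is a quadratic form depending affinely on $y$.

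If $Q_y$ is nondegenerate, a transversal plane section at $(0,0,y)$ has an isolated point or two transversal smooth branches. In neither case do two half-branches share a direction. The translates of our triangle therefore give $\det Q_y=0$ on a dense subset of an open set, and hence for all $y$.

The average of two nonproportional degenerate binary quadratic forms is nondegenerate. After a linear change of $(u,w)$, we thus have $Q_y=\lambda(y)w^2$ with $\lambda$ affine. Irreducibility implies that $\lambda\not\equiv0$ and that $u^3$ occurs in $R$. Completing the cube and rescaling $u$ gives

$$p=w^2\big(\lambda(y)+bu+cw\big)-u^3.$$

Suppose $p$ has a zero with $u<0$. There $w\ne0$, and $p=w^2g$ with $g=\lambda(y)+bu+cw-u^3/w^2$. The second derivative of $g$ in a direction $v$ is

$$-6uw^{-4}\,\omega(v)^2,\qquad\text{where }\omega(v)=wv_u-uv_w.$$

At this zero, the derivative of $g$ along $(u,w,0)$ is $-\lambda(y)$, and its derivatives in the $y$ directions are those of $\lambda$. These are not all zero, although $\omega$ vanishes in all these directions. So $\nabla g$ is not a multiple of $\omega$. The zero is therefore regular, and some tangent vector has $\omega(v)\ne0$. This contradicts Lemma 2.1(ii).

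Hence $p>0$ on $\{u<0\}$. Letting $w\to\pm\infty$ gives $c=0$, and $\lambda(y)+bu\ge0$ for all $y$ and all $u<0$. So $\lambda$ is a positive constant and $b\le0$. Rescaling $w$ gives (K3).

*Case 3: $p$ is irreducible and all components of $G$ are convex.* Apply Theorem 4.1. If three linear forms are needed, we have (K1). One form is impossible, because a univariate cubic is reducible. We may therefore take $n=2$. The form $p_3$ then has two independent real linear factors, so it splits completely.

Suppose first that its three factors are pairwise nonproportional. Their pairwise products span the binary quadratic forms. By adding constants to the factors, we can write $p=\ell_1\ell_2\ell_3+\lambda$ with $\lambda$ affine.

Use coordinates $(u,w)$ with $w=\ell_1$. Changing the signs of two factors if necessary, assume that the coefficient $\kappa$ of $u^2$ in $\ell_2\ell_3$ is positive. Apply the implicit function theorem to $p/u^2$ in the variables $(1/u,w)$. For large $|u|$ it gives a branch $w=\phi(u)$, analytic in $1/u$, with $p>0$ just above it and

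$$\phi(u)=-\frac{\partial_u\lambda}{\kappa u}+O(u^{-2}).$$

Convexity at both ends forces $\partial_u\lambda=0$. Thus $\lambda$ is constant along the line $\ell_1=0$, and likewise along $\ell_2=0$. So $\lambda=-t$ is constant. Now $\phi=t/(\kappa u^2)+O(|u|^{-3})$, and convexity gives $t\ge0$.

Suppose instead that $p_3=u^2w$. After a translation,

$$p=u^2w+\gamma w^2+\delta w+au-t.$$

The recession cones of the $C_i$ cover $\{p_3>0\}$ and are closed. One of them therefore contains $(0,1)$, which gives $\gamma\ge0$.

If $\gamma>0$, then $G$ contains a half-plane $\{w>w_0\}$. The convex component containing it is itself a half-plane. Its boundary line lies in $V$, contrary to irreducibility. So $\gamma=0$.

The function $(t-au)/(u^2+\delta)$ must now be convex on each interval where $u^2+\delta>0$. As before, its two ends give $a=0$ and $t\ge0$, and irreducibility gives $t>0$. If $\delta>0$, it would be a bounded nonconstant convex function on $\mathbb R$. Hence $\delta\le0$, and

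$$p=w\big(u-\sqrt{-\delta}\big)\big(u+\sqrt{-\delta}\big)-t$$

has the form (K1). □

### 4.3 Comments

Both odd degree and irreducibility are needed in Theorem 4.1. The quartic in (3) is irreducible for $n\ge3$, because its leading form is, and it needs all $n$ variables. Multiplying it by $x_1+2$ gives a reducible quintic whose feasible region consists of a half-space and $2^n$ further convex components.

The extra hypothesis in part (ii) is also needed for its first conclusion. The irreducible constraint

$$(y_1\cdots y_k)^2\ge x^{2k+1}$$

is convex once the signs of the $y_i$ are fixed. Yet no $y_i$ divides its leading form.

## 5 Computational Complexity

We assume that $p$ is given as a list of monomials with rational coefficients, and we measure time in bit operations.

We use the following facts [Basu et al., 2006]. Suppose the number of variables, the degrees and the number of polynomials in a first-order formula over $\mathbb R$ are bounded. Then quantifier elimination, finding algebraic sample points and describing connected components all take polynomial time. The number of components is bounded independently of the coefficients.

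**Theorem 5.1.** *Convexity after branching can be decided in polynomial time for inputs from each of the following classes:*

*(i) polynomials of a fixed odd degree $d$ that are irreducible over $\mathbb R$;*

*(ii) all cubics;*

*(iii) multilinear polynomials of arbitrary degree at least three.*

*For a positive instance of (i), one can also compute in polynomial time convex semialgebraic sets with union $F$, whose number is bounded in terms of $d$ alone.*

*Proof.* (i) The case $d=1$ is trivial. Compute $\{v\mid\partial_vp\equiv0\}$ by linear algebra and eliminate these directions, as in Carlini [2006]. If more than $(d-1)^2+1$ variables remain, reject by Theorem 4.1.

Otherwise (C1) and (C2) are first-order sentences of bounded size, and we decide them. If they hold, compute suitable hyperplanes and the sets in the proof of Corollary 2.1. These sets come from the components of semialgebraic sets of bounded complexity, so their number is bounded.

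(ii) Eliminate directions in the same way. If at most three variables remain, membership in (K1)–(K3) is a first-order sentence of bounded size.

If more remain, then $p$ is square-free and only (K2) is possible. Moreover, $p$ is not a product of three complex affine factors. An affine factor is therefore unique, and hence rational, up to scaling.

Choose a rational line on which $p$ has three simple complex roots. This requires a point where a nonzero polynomial of bounded degree does not vanish, which we find by fixing one coordinate at a time. A rational affine factor must define the tangent hyperplane at a rational root on this line. Test these at most three candidates for divisibility. For each sign of a factor $\ell$, check that $p/\ell$ is concave and nonpositive on $\{\ell\le0\}$. Both checks reduce to linear algebra.

(iii) Let $\kappa x_1\cdots x_d$ be a term of highest degree. If $p$ has the form in Theorem 3.1, then $p=\kappa\ell_1\cdots\ell_d-t$ with

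$$\ell_i=\kappa^{-1}\Big(\prod_{j\le d,\ j\ne i}\partial_j\Big)p.$$

Compute these functions and check that they share no variables. The number of terms in their product is then the product of their numbers of terms. Reject if it exceeds the number of terms of $p$ by more than one. Otherwise expand, and check that $\kappa\ell_1\cdots\ell_d-p$ is a nonnegative constant. □

The remaining entries of the table follow from short reductions. NP-hardness is meant under Turing reductions.

**Theorem 5.2.** *Deciding convexity after branching is NP-hard for irreducible polynomials of each fixed even degree $d\ge4$. It is also NP-hard for reducible polynomials of each fixed odd degree $d\ge5$.*

*Proof.* Let $d\ge4$ be even and let $g$ have degree $d$. The polynomial $y-g(x)$ is irreducible. By Lemma 2.1, it is convex after branching exactly when $g$ is convex. Deciding the latter is NP-hard [Ahmadi et al., 2013].

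Let $d\ge5$ be odd. The NP-complete problem PARTITION asks, for an integer vector $a$, whether $a^Tx=0$ for some $x\in\{-1,1\}^n$. Put

$$p=y\,(1+u^2)^{(d-5)/2}\Big[(a^Tx)^2+\sum_{i=1}^n(x_i^2-1)^2+(u^2+w^2-1)^2\Big].$$

If no such $x$ exists, then $F$ is the half-space $y\ge0$. Otherwise $F\cap\{y=-1\}$ is a nonempty finite union of circles, which is not a finite union of convex sets. □

## 6 Conclusions

An irreducible polynomial of fixed odd degree can be convex after branching only if it depends on boundedly many linear forms. This makes complete detection possible in polynomial time for that class. For multilinear constraints of degree at least three, the product structure used by Mahajan and Munson is already exhaustive. For cubics, only (K2) and (K3) have to be added.

Our results concern one constraint on all of $\mathbb R^n$. Bounds on the variables can create further cases, and detecting all of them is NP-hard already for cubics. Indeed, the proof of Lemma 2.1 shows that the epigraph of a cubic over a box is a finite union of convex sets only if the cubic is convex on the box. That property is NP-hard to decide [Ahmadi and Hall, 2020].

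Two questions remain. We do not know whether the bound $(d-1)^2+1$ can be replaced by $d$ for singular zero sets. We also do not know whether, for irreducible polynomials of odd degree at least five, the convex sets can always be chosen second-order cone representable.

## References

A. A. Ahmadi and G. Hall. On the complexity of detecting convexity over a box. *Mathematical Programming*, 182:429–443, 2020.

A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. *Mathematical Programming*, 137:453–476, 2013.

F. Alizadeh and D. Goldfarb. Second-order cone programming. *Mathematical Programming*, 95:3–51, 2003.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

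E. Carlini. Reducing the number of variables of a polynomial. In *Algebraic Geometry and Geometric Modeling*, pages 237–247. Springer, 2006.

B. Chazelle. Convex partitions of polyhedra: A lower bound and worst-case optimal algorithm. *SIAM Journal on Computing*, 13:488–507, 1984.

W. Fulton. *Algebraic Curves*. Benjamin, 1969.

M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47:720–749, 2022.

A. Mahajan and T. Munson. Exploiting second-order cone structure for global optimization. Preprint ANL/MCS-P1801-1010, Argonne National Laboratory, 2010.

J. Milnor. *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.

F. A. Valentine. *Convex Sets*. McGraw-Hill, 1964.

T. Xu, L. Wei, and K. Yu. A characterization of compact mixed-integer convex representable sets. arXiv:2612.03152, 2026.
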